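# HOW SIMPLE CAN EXACT RECOVERY OF A PLANTED RELU NETWORK BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sum of $k$ ReLU units with Gaussian inputs is among the simplest networks whose weights can be hard to find. Anonymous (2027) proved that exact recovery is nevertheless possible in polynomial time when the weights have bounded norms, are separated by a fixed angle, and are positively independent. That proof approximates the weights, orients the approximations, and makes them exact by anchored regression. We give a short, self-contained proof of the same guarantee, using an algorithm that never approximates a weight. We read the sign pattern of each input by comparing the sorted eigenvalues of two $k\times k$ matrices. Given these patterns, the labels are linear equations that determine the weights exactly up to sign, and positive independence fixes the signs. The analysis needs no eigenvector perturbation and no uniform concentration. The resulting sample bound is smaller than the original one, independent of the positive-independence margin, and logarithmic in the inverse failure probability.

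## 1 INTRODUCTION

Planted networks let us ask precisely whether an efficient algorithm can find the parameters that generated a data set. With one hidden layer and positive output weights, the learner sees independent pairs

$$x\sim\mathcal N(0,I_d),\qquad y=f_W(x)=\sum_{\ell=1}^k \mathrm{ReLU}(w_\ell^\top x),$$

and must return $w_1,\dots,w_k$ in some order. The width $k$ may exceed the dimension $d$.

Anonymous (2027) showed that choosing between $w_\ell$ and $-w_\ell$ can encode an NP-hard problem. The main theorem of that paper (Theorem 4.2, made precise as Theorem C.1) shows that exact recovery becomes tractable for separated weights in a common open half-space. Its proof imports a general estimator for high-order moments. It then carries the estimation error through random features, a nonsymmetric eigenvector problem and a convex relaxation, and removes the error by an empirical-process argument. This raises a question:

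> *Does exact recovery require approximating the weights first?*

It does not. Our proof rests on the following points.

- **Sign patterns from eigenvalues.** One moment matrix gives, for any vector $\omega$, an approximate sorted list of the squared projections of $\omega$ on the hidden directions. Moving $\omega$ slightly along an input $x$ makes each entry rise or fall. This reveals on which side of each hidden hyperplane $x$ lies.

- **Exact weights from linear equations.** Sign patterns are discrete, so no estimation error survives that comparison. A linear system then gives the weights up to sign, together with their true sum. Orientation becomes a noiseless problem.

- **The full guarantee with smaller bounds.** We keep the original hypotheses and the conclusion of exact recovery, and we lower the sample and operation bounds. Only textbook facts are used without proof.

The guarantee is attained by a different algorithm, and we make no claim about the original Algorithm Ω itself. Our first step, moment compression, is a known technique, which we credit in Section 3 and prove in full.

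## 2 TRACTABLE LEARNING UNDER POSITIVE INDEPENDENCE

Write $r_\ell=\|w_\ell\|$ and $u_\ell=w_\ell/r_\ell$. The three hypotheses are those of Anonymous (2027).

**Assumption 2.1** (Norm bounds). *For some $r>0$, we have $r\le r_\ell\le1$ for every $\ell$.*

**Assumption 2.2** (Robust non-collinearity). *For some $\rho\in(0,1)$, we have $|u_j^\top u_\ell|\le\rho$ whenever $j\ne\ell$.*

**Assumption 2.3** (Positive independence). *For some $\eta>0$, we have $\|\sum_\ell\alpha_\ell w_\ell\|\ge\eta\sum_\ell\alpha_\ell r_\ell$ whenever all $\alpha_\ell\ge0$.*

The algorithm uses explicit constants $c_t$ and parameters $m,n,N,\gamma$, given in Appendices A.1 and A.2. The symbol $\otimes$ denotes the Kronecker product. Transposes and pairings never involve complex conjugation.

> **Algorithm 1: Recovery by eigenvalue comparison**
>
> **Step 1. Moment Compression.** Let $q_0\equiv e_1\in\mathbb R^k$. For $t=1,\dots,m$, take $n$ fresh samples and set $\xi_i=x_i+\mathrm i x_i'$, with independent $x_i'\sim\mathcal N(0,I_d)$. Form
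> $$p_t(\xi)=q_{t-1}(\xi)\otimes\xi,\qquad \widehat M_t=\frac1{nc_t}\,\mathrm{Re}\sum_{i=1}^n y_i\,p_t(\xi_i)p_t(\xi_i)^\top\in\mathbb R^{kd\times kd}.$$
> Define $q_t(\xi)=B_t^\top p_t(\xi)$, where the columns of $B_t$ are orthonormal eigenvectors for the $k$ largest eigenvalues of $\widehat M_t$.
>
> **Step 2. Eigenvalue Comparison.** For $\omega\in\mathbb R^d$, let $\lambda_1(\omega)\le\dots\le\lambda_k(\omega)$ be the eigenvalues of $\widehat S^{-1}\widehat T(\omega)$, where
> $$\widehat T(\omega)=(I_k\otimes\omega)^\top\widehat M_m(I_k\otimes\omega),\qquad \widehat S=\sum_{j=1}^d\widehat T(e_j).$$
> Draw a uniform unit vector $g$ and $N$ fresh samples. With $\bar x_i=x_i/\|x_i\|$, set
> $$\sigma_{i\ell}=\operatorname{sign}\Big(\lambda_\ell\big(g+\tfrac\gamma2\bar x_i\big)-\lambda_\ell\big(g-\tfrac\gamma2\bar x_i\big)\Big).$$
>
> **Step 3. Linear Solve.** Using the samples of Step 2, solve for $b,v_1,\dots,v_k\in\mathbb R^d$ in
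> $$2y_i=b^\top x_i+\sum_{\ell=1}^k\sigma_{i\ell}\,v_\ell^\top x_i\qquad(i\in[N]).$$
>
> **Step 4. Sign Orientation.** Find $z\in[-1,1]^k$ with $\sum_\ell z_\ell v_\ell=b$. Output the vectors $\operatorname{sign}(z_\ell)v_\ell$.

**Theorem 2.4** (Informal: Exact recovery). *Under Assumptions 2.1–2.3, a majority vote over independent runs of Algorithm 1 returns exactly $\{w_1,\dots,w_k\}$ with probability at least $1-\delta$. For fixed $\rho$, the numbers of samples and operations are polynomial in $d,k,1/r,\log(1/\delta)$, given an exact solver for the linear program in Step 4.*

Theorem A.1 gives the explicit bounds. Remark A.8 dispenses with the solver, at a cost polynomial in $d,k,1/r,1/\eta$.

## 3 RELATED WORK

**Implicit Moments.** Step 1 is the iterative projection method of Liu & Li (2022). Diakonikolas & Kane (2025) generalized it and applied it to sums of ReLUs, with an estimator equivalent to the complex one used here. Our analysis of this step is close to that of Zheng (2026), who also bounds the variance by complex Gaussian pairings and adds up the squared projection losses. We claim no novelty for it.

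**Matrix Pencils and Sign Patterns.** Separating rank-one terms with a matrix pencil is the idea of Jennrich's algorithm (see Leurgans et al., 1993). Anonymous (2027) applies a pencil to compressed moments, as does Zhou (2026) for regression with self-selection. Both extract the parameters through eigenvectors. Matching components across nearby projections is a device of Kalai et al. (2010). Bakshi et al. (2019) obtain exact recovery from sign patterns and linear equations for networks with full-rank weight matrices, finding the patterns from approximate weights. Step 4 is the noiseless case of the box relaxation of Anonymous (2027). Our contribution is to obtain the patterns directly from eigenvalues and to reach exactness before orientation.

**Learning without Separation.** Diakonikolas et al. (2026) and Zheng (2026) learn positive ReLU networks to small $L_2$ error in fully polynomial time, with no separation assumption. Both approximate the hidden directions by generating coarse candidates and then repeatedly localizing, refining and pruning them. A proof of exact recovery built on either result would include that analysis and would still have to make the approximations exact.

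**Comparison to the Original Proof.** The table lists what replaces each part of Appendix C of Anonymous (2027).

| Task | Original proof | This proof |
|---|---|---|
| Accessing moments | Imported general estimator; hypercontractivity | Direct proof from a variance bound and Weyl's inequality |
| Separating neurons | Two random feature banks; pseudoinverse and eigenvector perturbation; recovery of directions and norms | The min–max principle |
| Reaching exactness | Anchored regression, through six lemmas and a uniform deviation bound | A linear system, shown to have full rank by one reflection |
| Orienting | First-moment concentration; noisy box relaxation | The same relaxation with exact data |

## 4 PROOF OVERVIEW AND KEY IDEAS

**A Spectrum of Projections.** Step 1 compresses the nearly orthogonal tensors $u_\ell^{\otimes(m-1)}$ to a well-conditioned basis $a_1,\dots,a_k$ of $\mathbb R^k$. Up to small errors, the matrices in Step 2 are

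$$T(\omega)=\sum_\ell r_\ell(u_\ell^\top\omega)^2a_\ell a_\ell^\top,\qquad S=\sum_\ell r_\ell a_\ell a_\ell^\top. \tag{1}$$

The eigenvalues of $S^{-1}T(\omega)$ are the numbers $(u_\ell^\top\omega)^2$, whatever the basis and the norms may be.

**Sorting Labels the Neurons.** At a random $g$ these numbers are well spaced, so their order does not change near $g$. The $\ell$-th eigenvalue therefore belongs to the same neuron in every comparison. Moreover,

$$\big(u_\ell^\top(g+\tfrac\gamma2\bar x)\big)^2-\big(u_\ell^\top(g-\tfrac\gamma2\bar x)\big)^2=2\gamma\,(u_\ell^\top g)(u_\ell^\top\bar x). \tag{2}$$

The comparison thus returns $\operatorname{sign}(u_\ell^\top x)$, multiplied by a sign that does not depend on $x$.

**The Labels Become Linear.** Since $2\,\mathrm{ReLU}(a)=a+|a|$,

$$2f_W(x)=\Big(\sum_\ell w_\ell\Big)^{\!\top}x+\sum_\ell|w_\ell^\top x|. \tag{3}$$

Once the signs are known, this is the system in Step 3. Steps 1–3 do not use positive independence, so they recover the function $f_W$ exactly under the first two assumptions alone.

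## REFERENCES

Anonymous. When is learning a planted ReLU network tractable? Under review at ICLR, 2027.

A. Bakshi, R. Jayaram, and D. P. Woodruff. Learning two layer rectified neural networks in polynomial time. In *COLT*, 2019.

I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. In *FOCS*, 2025.

A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. In *STOC*, 2010.

S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14(4), 1993.

A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

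Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

F. Zhou. Linear regression with self-selection bias in polynomial time. arXiv:2611.17228, 2026.

## A PROOFS FOR TRACTABILITY (PRECISE VERSION OF THEOREM 2.4)

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants hidden in $O(\cdot)$ are universal. As in the original operation count, arithmetic is exact and dense matrix decompositions have cubic cost.

### A.1 Complex Gaussian Moments

Let $\xi=x+\mathrm ix'$, where $x'\sim\mathcal N(0,I_d)$ is independent of $x$. For $t\ge1$, set

$$c_t=\frac{(-1)^{t+1}(2t+1)!!}{\sqrt{2\pi}\,(4t^2-1)}.$$

Consider a polynomial $P(\xi)=\langle\mathcal T,\xi^{\otimes2t}\rangle$, where $\mathcal T$ is real and $\|\mathcal T\|_F\le1$. We need two facts:

$$\mathbb E[yP(\xi)]=c_t\sum_\ell r_\ell P(u_\ell),\qquad \mathbb E|yP(\xi)|^2\le64\pi k^2t^44^tc_t^2. \tag{4}$$

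**The mean.** Fix a unit vector $u$ and write $\xi=\zeta u+\xi^\perp$ with $\zeta=u^\top\xi$. The vector $\xi^\perp$ is independent of $\zeta$, and its law is invariant under multiplication by $e^{\mathrm i\theta}$. Every homogeneous polynomial of positive degree in $\xi^\perp$ therefore has mean zero, so $\mathbb E[P(\xi)\mid\zeta]=\zeta^{2t}P(u)$. In polar coordinates,

$$\mathbb E[\mathrm{ReLU}(\mathrm{Re}\,\zeta)\,\zeta^{2t}]=\int_0^\infty R^{2t+2}e^{-R^2/2}\,dR\cdot\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos\theta\cos(2t\theta)\,d\theta=c_t,$$

because the two factors are $(2t+1)!!\sqrt{\pi/2}$ and $(-1)^{t+1}/(\pi(4t^2-1))$. Summing over the neurons gives the first fact.

**The second moment.** We have $\mathbb E\,\xi\xi^\top=0$ and $\mathbb E\,\xi\bar\xi^\top=2I_d$. For a real tensor $\mathcal U$ of order $j$, Wick's formula gives

$$\mathbb E|\langle\mathcal U,\xi^{\otimes j}\rangle|^2=2^j\sum_{\pi}\langle\mathcal U,\mathcal U^\pi\rangle\le2^jj!\,\|\mathcal U\|_F^2,$$

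where the sum runs over permutations of the $j$ indices. Apply this to $\mathcal U=u_\ell\otimes\mathcal T$ and use $y^2\le k\sum_\ell|u_\ell^\top\xi|^2$. We obtain $\mathbb E|yP(\xi)|^2\le k^22^{2t+1}(2t+1)!$. The second fact follows from $(2t+1)!\le((2t+1)!!)^2\le32\pi t^4c_t^2$.

### A.2 Complete Specification of the Parameters

Let

$$m=1+\left\lceil\frac{\log(4k)}{\log(1/\rho)}\right\rceil\ge2,$$

which is the least integer with $k\rho^{m-1}\le1/4$. Bernoulli's inequality gives $(m-1)(1-\rho)\ge3/4$, so $1-\rho^2\ge1/m^2$. Hence

$$\operatorname{dist}(u_j,\mathbb Ru_\ell)\ge1/m\qquad(j\ne\ell). \tag{5}$$

The other parameters are

$$N=400k^2md,\qquad\gamma=\frac1{12k^2m\sqrt d},\qquad\beta=\frac1{12kN\sqrt d},$$

$$\varepsilon=\frac{r\gamma^2\beta}{32d},\qquad n=\left\lceil\frac{2500\,k^4d^2m^54^m}{\varepsilon^2}\right\rceil.$$

In particular, $\varepsilon\le r/(8kmd)$. A run reports failure if $\widehat S$ is not positive definite, if Step 3 has no unique solution, or if Step 4 is infeasible.

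### A.3 Formal Statement and Proof Architecture

**Theorem A.1** (Rigorous version of Theorem 2.4). *Suppose Assumptions 2.1–2.3 hold, and let $\delta\in(0,1/4)$. Run Algorithm 1 independently $\lceil18\log(1/\delta)\rceil$ times. With probability at least $1-\delta$, more than half of the runs output exactly $\{w_1,\dots,w_k\}$. The procedure uses*

$$O\big(5^mk^{18}d^9r^{-2}\log(1/\delta)\big)\ \text{samples}\quad\text{and}\quad O\big(5^mk^{20}d^{11}r^{-2}\log(1/\delta)\big)\ \text{operations},$$

*plus one linear program in $k$ variables per run. Here $5^m\le25(4k)^{2/(1-\rho)}$.*

For comparison, conditions (50) and (52) of Anonymous (2027) require at least $6^{16m}k^{30}d^{10}r^{-16}\eta^{-4}\delta^{-7}$ samples, and the operation bound (54) there is at least $k^4d^4$ times as large. This uses the fact that the lifting degree of that paper is at least our $m$. (For $k=1$, separation is vacuous and we may take $\rho=1/4$.) Our bounds are therefore within the original ones, up to a universal constant. Neither result is polynomial in $1/(1-\rho)$.

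Each step has its own guarantee. The first three use only Assumptions 2.1 and 2.2.

**Theorem A.2** (Step 1: Moment compression). *With probability at least $11/12$, the vectors $a_\ell=q_{m-1}(u_\ell)\in\mathbb R^k$ satisfy*

$$\Big\|\widehat M_m-\sum_\ell r_\ell(a_\ell\otimes u_\ell)(a_\ell\otimes u_\ell)^\top\Big\|\le\varepsilon,\qquad\sum_\ell a_\ell a_\ell^\top\succeq\tfrac12I_k. \tag{6}$$

**Theorem A.3** (Step 2: Sign patterns). *Fix an outcome of Step 1 satisfying (6). With probability at least $5/6$, there are a relabeling of the neurons and signs $s_\ell\in\{-1,1\}$ such that $\sigma_{i\ell}=s_\ell\operatorname{sign}(u_\ell^\top x_i)$ for all $i,\ell$.*

**Theorem A.4** (Step 3: Full rank). *Let $\phi(x)=\big(x,\operatorname{sign}(u_1^\top x)x,\dots,\operatorname{sign}(u_k^\top x)x\big)$. With probability at least $11/12$, the vectors $\phi(x_1),\dots,\phi(x_N)$ span $\mathbb R^{(k+1)d}$.*

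**Theorem A.5** (Step 4: Orientation). *Suppose Assumptions 2.1 and 2.3 hold. If $v_\ell=s_\ell w_\ell$ with $s_\ell\in\{-1,1\}$, and $b=\sum_\ell w_\ell$, then $z=s$ is the only solution of Step 4.*

#### A.3.1 Proof of Theorem A.1

The conclusions of Theorems A.2–A.4 hold together with probability at least $2/3$. Suppose they do. By (3) and Theorem A.3, the system in Step 3 is solved by $b=\sum_\ell w_\ell$ and $v_\ell=s_\ell w_\ell$. Up to permuting and negating columns, its matrix has rows $\phi(x_i)$, so this solution is unique. By Theorem A.5, the run outputs the planted weights.

By Hoeffding's inequality, the probability that at most half of $L$ runs succeed is at most $e^{-L/18}$. This is at most $\delta$ for the stated number of runs.

Since $1/\varepsilon=O(k^7m^3d^{7/2}/r)$, each run uses $mn+N=O(m^{12}4^mk^{18}d^9/r^2)$ samples. In Step 1, evaluating $p_t(\xi_i)$ recursively and forming its outer product costs $O(mk^2d^2)$ operations per sample. This dominates the remaining linear algebra, which costs $O(mk^3d^3+Nk^2d^2+Nk^3)$, and the cost per run of the vote. The bounds follow from $m^{13}4^m=O(5^m)$. □

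### A.4 Proof of Theorem A.2 (Moment Compression)

**Estimation.** We have $q_t(\xi)=Q_t\xi^{\otimes t}$, where $Q_0=e_1$ and $Q_t=B_t^\top(Q_{t-1}\otimes I_d)$ are real matrices of norm at most one. The coefficient tensor of each entry of $p_tp_t^\top$ is the tensor product of two rows of $Q_{t-1}\otimes I_d$, so it has norm at most one. Conditionally on the earlier rounds, (4) therefore applies to each of the $k^2d^2$ entries. It shows that $\widehat M_t$ has mean

$$M_t=\sum_\ell r_\ell\,p_t(u_\ell)p_t(u_\ell)^\top$$

and that $\mathbb E\|\widehat M_t-M_t\|_F^2\le64\pi k^4d^2m^44^m/n\le\varepsilon^2/(12m)$. By Markov's inequality and a union bound, $\|\widehat M_t-M_t\|\le\varepsilon$ for all $t\le m$ with probability at least $11/12$. We work on this event. The case $t=m$ is the first half of (6).

**Each round loses little length.** Since $M_t$ has rank at most $k$, Weyl's inequality shows that all but the $k$ largest eigenvalues of $\widehat M_t$ are at most $\varepsilon$. The discarded component $h=(I-B_tB_t^\top)p_t(u_\ell)$ thus satisfies

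$$r\|h\|^4\le r_\ell\big(h^\top p_t(u_\ell)\big)^2\le h^\top M_th\le h^\top\widehat M_th+\varepsilon\|h\|^2\le2\varepsilon\|h\|^2.$$

So $\|h\|^2\le2\varepsilon/r$. Also $\|q_t(u_\ell)\|^2=\|q_{t-1}(u_\ell)\|^2-\|h\|^2$. Summing over the rounds gives $\|a_\ell\|^2\ge1-2m\varepsilon/r\ge1-1/(4k)$.

**Conditioning.** Let $U$ have columns $u_\ell^{\otimes(m-1)}$, and put $A=Q_{m-1}U=[a_1,\dots,a_k]$. The matrix $U^\top U$ has unit diagonal and absolute off-diagonal row sums at most $k\rho^{m-1}\le1/4$, so $U^\top U\succeq\frac34I_k$. The difference $U^\top U-A^\top A$ is positive semidefinite because $\|Q_{m-1}\|\le1$. Its trace is $\sum_\ell(1-\|a_\ell\|^2)\le1/4$. Hence $A^\top A\succeq\frac12I_k$, and since $A$ is square, $AA^\top\succeq\frac12I_k$. □

### A.5 Proof of Theorem A.3 (Sign Patterns)

**Lemma A.6** (Sorted spectrum). *Under (6), $\widehat S$ is positive definite. For every $\omega$ and $\ell$, the eigenvalue $\lambda_\ell(\omega)$ is within $8d\varepsilon\|\omega\|^2/r$ of the $\ell$-th smallest of $(u_1^\top\omega)^2,\dots,(u_k^\top\omega)^2$.*

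*Proof.* Let $T=T(\omega)$ and $S=\sum_jT(e_j)$ be as in (1), and write $\widehat T=\widehat T(\omega)$. By (6),

$$\|\widehat T-T\|\le\varepsilon\|\omega\|^2,\qquad\|\widehat S-S\|\le d\varepsilon,\qquad S\succeq\tfrac r2I_k,\qquad\widehat S\succeq\tfrac r4I_k.$$

The matrix $F=[\sqrt{r_1}a_1,\dots,\sqrt{r_k}a_k]$ is invertible. We have $S=FF^\top$ and $T=FDF^\top$ with $D=\operatorname{diag}((u_j^\top\omega)^2)$, so $S^{-1}T$ is similar to $D$.

For a unit vector $z$, the quotient $R(z)=z^\top Tz/z^\top Sz$ lies in $[0,\|\omega\|^2]$. Therefore

$$\left|\frac{z^\top\widehat Tz}{z^\top\widehat Sz}-R(z)\right|=\frac{\big|z^\top(\widehat T-T)z-R(z)\,z^\top(\widehat S-S)z\big|}{z^\top\widehat Sz}\le\frac{8d\varepsilon\|\omega\|^2}r.$$

By the min–max principle, the $\ell$-th smallest eigenvalue of $S^{-1}T$ equals $\min_{\dim E=\ell}\max_{0\ne z\in E}R(z)$. The same formula holds for the hatted pair, which proves the lemma. □

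**Lemma A.7** (Standard slab bound). *If $g$ is uniform on the unit sphere of $\mathbb R^d$, $a\ne0$ and $\tau>0$, then $\mathbb P(|a^\top g|<\tau\|a\|)\le\tau\sqrt d$.*

*Proof.* We may assume $\tau\le1$. For $d\ge3$, one coordinate of $g$ has density at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$. For $d=2$ the probability is $\frac2\pi\arcsin\tau\le\tau$, and for $d=1$ it is zero. □

*Completion of the proof.* By (5), the $k^2$ vectors $u_\ell$ and $u_j\pm u_\ell$ $(j<\ell)$ have length at least $1/m$. By Lemma A.7 and union bounds, each of the following statements fails with probability at most $1/12$:

1. $|a^\top g|\ge\gamma$ for each of these $k^2$ vectors $a$.
2. $|u_\ell^\top\bar x_i|\ge\beta$ for all $i,\ell$.

Assume both. By the first, the numbers $|u_\ell^\top g|$ are at least $\gamma$ and differ pairwise by at least $\gamma$. Label the neurons so that these numbers increase, and set $s_\ell=\operatorname{sign}(u_\ell^\top g)$.

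Replacing $g$ by $\omega_\pm=g\pm\frac\gamma2\bar x_i$ moves each of these numbers by at most $\gamma/2$, so they remain in nondecreasing order. Since $\|\omega_\pm\|^2\le2$, Lemma A.6 and (2) give

$$\big|\lambda_\ell(\omega_+)-\lambda_\ell(\omega_-)-2\gamma(u_\ell^\top g)(u_\ell^\top\bar x_i)\big|\le\frac{32d\varepsilon}r=\gamma^2\beta.$$

The term $2\gamma(u_\ell^\top g)(u_\ell^\top\bar x_i)$ has absolute value at least $2\gamma^2\beta$. Hence $\sigma_{i\ell}=s_\ell\operatorname{sign}(u_\ell^\top x_i)$. □

### A.6 Proof of Theorem A.4 (Full Rank)

We claim that every nonzero $h=(h_0,\dots,h_k)\in\mathbb R^{(k+1)d}$ satisfies

$$\mathbb P\big(h^\top\phi(x)\ne0\big)\ge\frac1{16km}. \tag{7}$$

The claim suffices. Taking $h$ orthogonal to the vectors seen so far shows that, until the rank is full, each new sample raises it with probability at least $1/(16km)$. The expected number of samples needed is then at most $16km(k+1)d\le N/12$, and Markov's inequality applies.

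To prove (7), write

$$h^\top\phi(x)=H(x)^\top x,\qquad H(x)=h_0+\sum_{j=1}^k\operatorname{sign}(u_j^\top x)h_j.$$

The function $H$ takes finitely many values and hyperplanes have measure zero, so the probability in (7) equals $\mathbb P(H(x)\ne0)$. It is one if $h_1=\dots=h_k=0$.

Otherwise choose $\ell\ge1$ with $h_\ell\ne0$. Write $x=\alpha u_\ell+x^\perp$ with $x^\perp\perp u_\ell$, and let $\tilde x=-\alpha u_\ell+x^\perp$ be its reflection. Put $\tau=1/(2km)$ and consider the event

$$0<|\alpha|<\tau,\qquad|u_j^\top x^\perp|\ge\tau\quad\text{for all }j\ne\ell.$$

The first condition has probability at least $\tau/2$. By (5), each $u_j^\top x^\perp$ is Gaussian with standard deviation at least $1/m$, so the second has probability at least $1-km\tau=1/2$. The two conditions are independent, so the event has probability at least $1/(8km)$.

On this event, the reflection changes the $\ell$-th sign and no other. Thus $H(x)-H(\tilde x)=\pm2h_\ell$, and at least one of $H(x)$ and $H(\tilde x)$ is nonzero. Since $x$ and $\tilde x$ have the same law, (7) follows. □

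### A.7 Proof of Theorem A.5 (Orientation)

The vector $s$ is feasible. For every $z\in[-1,1]^k$, the coefficients $1-s_\ell z_\ell$ are nonnegative, so positive independence gives

$$\Big\|b-\sum_\ell z_\ell v_\ell\Big\|=\Big\|\sum_\ell(1-s_\ell z_\ell)w_\ell\Big\|\ge\eta r\sum_\ell(1-s_\ell z_\ell). \tag{8}$$

If the left side vanishes, then $z=s$. □

**Remark A.8** (Removing the solver). A perceptron-type iteration, analyzed as in Novikoff (1962), can replace the linear program. Let $V=[v_1,\dots,v_k]$ and $h_0=0$, and iterate

$$z^{(j)}=-\operatorname{sign}(V^\top h_{j-1}),\qquad h_j=h_{j-1}+Vz^{(j)}-b.$$

The point $z^{(j)}$ minimizes $h_{j-1}^\top Vz$ over the box, and $b=Vs$. Hence $h_{j-1}^\top(Vz^{(j)}-b)\le0$ and $\|h_j\|^2\le\|h_{j-1}\|^2+4k^2$. After $J>4k^2/(\eta r)^2$ steps, the average $\bar z$ of the points $z^{(j)}$ satisfies $\|V\bar z-b\|=\|h_J\|/J<\eta r$. By (8), $\operatorname{sign}(\bar z)=s$. This takes $O(k^3d/(\eta r)^2)$ operations per run and no further samples.
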